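# The Exact Price of a Trap in Stochastic Approximation and Application to Streaming PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the parameters entering a stochastic algorithm are estimated online, its increments acquire a predictable bias. We determine how much bias is needed to hold the algorithm at a trap. For a smooth mean field and nondegenerate martingale noise, we prove that the algorithm and a diffusion can follow each other over an infinite horizon with asymptotically the same bias energy. No stability or hyperbolicity is assumed. For steps $a_n=a/n^\alpha$ with $\alpha>1/2$, this gives a necessary and sufficient condition for an arbitrary closed set to be avoided under every square-summable bias. It also identifies the least energy that holds the algorithm near any equilibrium, however degenerate. For $\alpha<1$, this energy is $2\rho\sum a_n$ at a linearly unstable point, $\rho$ being the sum of the positive real parts of the eigenvalues. For $\alpha<(k+1)/2k$, it is $2\lambda\sum a_n^{2k/(k+1)}$ at a degenerate saddle of order $k$ in any dimension, $\lambda>0$ being a principal eigenvalue. We show that a trap-avoidance assertion of Monnez and Skiredj for the process of Oja fails as stated, and we prove the convergence of streaming PCA with an estimated metric from every initial point.

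AMS 2020 subject classifications: Primary 62L20; Secondary 60J60, 62H25.

Keywords: Coupling, Data Stream, Degenerate Saddles, Principal Component Analysis, Stochastic Approximation, Traps.

## 1. Introduction

An algorithm that processes a data stream seldom knows the means, variances or metric that define its target. It replaces them by running estimates, and so takes the form

$$X_{n+1}=X_n+a_n\big(h(X_n)+r_n+\varepsilon_{n+1}\big),\qquad X_n\in\mathbb R^d, \tag{1}$$

where $\varepsilon_{n+1}$ is a martingale difference and the bias $r_n$ depends on the past. A small bias usually does not prevent convergence to a zero of $h$. It may, however, change which zero is reached. The unwanted zeros are called traps, and this article determines the amount of bias that makes them attainable.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for the $L^q$ norm. The past at step $n$ is a $\sigma$-field $\mathcal T_n$, for which $X_n$ and $r_n$ are measurable. The constants $c,C>0$ may change from line to line. In almost sure (a.s.) statements, the constants implicit in $O(\cdot)$ may be random.

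The avoidance of traps was established by Pemantle [15] and by Brandière and Duflo [4]; see also Brandière [3], Benaïm [2], and the corrected and extended statements of Raimond and Tarrès [18]. The standard theorem concerns a linearly unstable equilibrium and assumes $\sum|r_n|^2<\infty$. In [18], a bias $O(a_n^\nu)$ with $\nu>1/2$ is also allowed at repulsive points. Qiu, Ma, Milzarek and Zhang [17] remove the assumption of an exciting noise, again at linearly unstable points. Without linear instability the answer depends on the steps: for the one-dimensional drift $|x|^k$, Karatapanis [11] found a transition at $\alpha=(k+1)/2k$. We know of no criterion valid for arbitrary traps, and of no exact replacement for the condition $\sum|r_n|^2<\infty$.

The need for such a replacement appears in the work of Monnez and Skiredj [14]. They study the process of Oja when the conditional expectations of the observed matrices only converge to the matrix of interest. Their bias is typically of order $n^{-1/2}$, which is not square-summable. They assert that $\sum a_nE|r_n|<\infty$ suffices to avoid the traps. We shall see that it does not.

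The general results are stated in Section 2, the application to PCA in Section 3 and the conclusion in Section 4. Section 5 contains the proofs.

Theorem 1 compares (1) with a diffusion for all time. Usual diffusion approximations [8, 13] hold on bounded intervals or under convexity assumptions, and an unstable field amplifies their errors without limit. Here each error is cancelled as it arises by a small control, and we bound the total energy of these corrections. Corollary 2 is the resulting criterion for avoidance, and Theorems 3 and 4 give the price of a trap.

Several ingredients are borrowed. Correcting a discrepancy by a change of drift is the idea of asymptotic coupling [9]. Lemma 6 adapts the replacement argument of Zhai [23] to martingales. The representation of conditioning by a drift is that of Föllmer [7], and the link between control energy and principal eigenvalues goes back to Holland [10]. The number $\rho$ is known as the small-noise escape rate from a hyperbolic point [12], and it governs the power needed to stabilize a linear system through a Gaussian channel [5].

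## 2. Theorems on the price of a trap

### 2.1. Comparison with a diffusion over an infinite horizon

We make the following assumptions throughout this section.

(H1) $h$ is $C^2$, and $h$, $Dh$, $D^2h$ are bounded. $\Gamma$ is a Lipschitz field of symmetric matrices with $cI\le\Gamma(x)\le CI$.

(H2) $E[\varepsilon_{n+1}|\mathcal T_n]=0$. There are constants $q\ge6$ and $b$ such that, with $\Gamma_n=E[\varepsilon_{n+1}\varepsilon_{n+1}^\top|\mathcal T_n]$,
$$E[|\varepsilon_{n+1}|^q\,|\,\mathcal T_n]\le b,\qquad \|\Gamma_n-\Gamma(X_n)\|\le b\sqrt{a_n}\log(n+1).$$

(H3) $a_n=a/n^\alpha$, with $a>0$, $0<\alpha\le1$ and $\alpha(1+q/2)>1$.

The noise may be discrete, and no bound is imposed on the bias. Six moments suffice when $\alpha>1/4$.

To construct a bias, we need to know how the noise responds to it. A *noise model* is a sequence of kernels giving the law of $\varepsilon_{n+1}$ from the history, such that H2 holds for every history. The usual example is $\varepsilon_{n+1}=H(X_n,Z_{n+1})-h(X_n)$ with i.i.d. observations $Z_n$. A bias may use auxiliary randomness.

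Let $t_n=\sum_{j<n}a_j$. For $t_n\le t<t_{n+1}$, set $X(t)=X_n$ and $\sigma(t)=\sqrt{a_n}$. A *controlled diffusion* is a weak solution, with a deterministic initial point, of

$$dY_t=h(Y_t)\,dt+\sigma(t)\Gamma(Y_t)^{1/2}(u_t\,dt+dW_t), \tag{2}$$

where $W$ is a Brownian motion and $u$ is progressive and locally square integrable in time. We write $Y^0$ when $u=0$. Define the energies and the error term
$$\mathcal E_X(t_n)=\sum_{j<n}r_j^\top\Gamma(X_j)^{-1}r_j,\qquad \mathcal E_Y(t)=\int_0^t|u_s|^2ds,\qquad D_n=\sum_{j\le n}a_j^2\log^5(j+1).$$
Note that $D_n$ is bounded when $\alpha>1/2$. For a path $V$, let
$$\omega(V)=\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ \sup_{0\le s\le\delta}|V(t+s)-V(t)|.$$

Let $V,V'$ be the processes $X,Y$ in either order. We say that $V$ *follows* $V'$ if, almost surely:

(a) the distance from $V(t)$ to the convex hull of $\{V'(s):t-\delta(t)\le s\le t\}$ tends to $0$, for a deterministic function $\delta(t)\to0$;

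(b) for every $\theta>0$, with $C$ depending only on $\Gamma$,
$$\mathcal E_V(t_n)\le\big(1+\theta+C\min(1,\omega(V'))\big)\,\mathcal E_{V'}(t_n)+O(D_n).$$

When $\omega(V')=0$, as for a convergent path, (a) says that $V(t)-V'(t)\to0$, and the factor in (b) is arbitrarily close to $1$.

**Theorem 1.**

(i) *Every process (1) can be coupled with a controlled diffusion that follows it.*

(ii) *For every controlled diffusion and every noise model, there are a bias and a coupling such that the process (1) follows the diffusion.*

*In both cases the initial point of the follower may be prescribed.*

**Corollary 2.** *Suppose $\alpha>1/2$.*

(i) *On the event $\{\sum|r_n|^2<\infty\}$, we have $X_n-Y_{t_n}\to0$ a.s. for a process $Y$ whose law, restricted to this event, is absolutely continuous with respect to that of $Y^0$.*

(ii) *Let $K$ be any closed set. If $P(\operatorname{dist}(Y^0_t,K)\to0)=0$, then every process (1) satisfies*
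$$P\Big(\operatorname{dist}(X_n,K)\to0,\ \sum|r_n|^2<\infty\Big)=0.$$
*Otherwise, every noise model admits a bias for which this probability is $1$.*

Thus avoidance under square-summable biases depends on the noise only through $\Gamma$.

### 2.2. The energy needed to stay at an equilibrium

Let $x^*$ be any zero of $h$. Start $Y^0$ at $x^*$ and set
$$L_\eta(t)=-\log P\big(|Y^0_s-x^*|<\eta\ \text{ for all }s\le t\big).$$

**Theorem 3.** *There is a constant $C$, depending only on $\Gamma$, such that for every $\eta>0$:*

(i) *for every process (1), a.s. on $\{\limsup|X_n-x^*|<\eta\}$,*
$$\mathcal E_X(t_n)\ge(2-C\eta)L_\eta(t_n)-O(D_n)\quad\text{for all }n;$$

(ii) *every noise model admits a bias such that a.s. $\limsup|X_n-x^*|\le\eta$ and, along a deterministic subsequence,*
$$\mathcal E_X(t_n)\le(2+C\eta)L_\eta(t_n)+O(D_n).$$

We make the price explicit, and attain it along the whole sequence, in two cases.

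(A) *Linear instability.* The sum $\rho$ of the positive real parts of the eigenvalues of $Dh(x^*)$, counted with multiplicity, is positive. Set $k=1$ and $\lambda=\rho$.

(B) *Degenerate saddle of order $k\ge2$.* Near $x^*$, $h=-\nabla f$ with $f\in C^\infty$, and the Hessian at $x^*$ is nonnegative with kernel $N\neq\{0\}$. For small $v\in N$, the local minimum of $f$ on $x^*+v+N^\perp$ equals $f(x^*)+F(v)+O(|v|^{k+2})$. Here $F$ is a homogeneous polynomial of degree $k+1$ which takes a negative value and has no critical point except $0$. Let $\Gamma_0$ be the compression of $\Gamma(x^*)$ to $N$. Let $\lambda$ be the limit, as $R\to\infty$, of the principal Dirichlet eigenvalue on $\{v\in N:|v|<R\}$ of
$$-\tfrac12\operatorname{tr}(\Gamma_0D^2)+\nabla F\cdot\nabla .$$

**Theorem 4.** *In cases (A) and (B), suppose $\alpha<(k+1)/2k$ and let $\Lambda_n=\sum_{j\le n}a_j^{2k/(k+1)}$. Then $\lambda>0$, and:*

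(i) *for every process (1), $\liminf\mathcal E_X(t_n)/\Lambda_n\ge2\lambda$ a.s. on $\{X_n\to x^*\}$;*

(ii) *every noise model admits a bias such that a.s. $X_n\to x^*$ and $\mathcal E_X(t_n)/\Lambda_n\to2\lambda$.*

In case (A), the classical requirement of finite energy can therefore be relaxed to $\liminf\mathcal E_X(t_n)/t_n<2\rho$, and the constant cannot be increased. In case (B), the linearization has no unstable direction, yet the trap is avoided even under a bias of polynomially growing energy. When $\Gamma_0=I$, $\lambda$ is the ground state energy of $\frac12(-\Delta+|\nabla F|^2-\Delta F)$.

**Remark.** Theorem 4(i) is local. It suffices that H1 hold near $x^*$, and that (1) and H2 hold from a random rank on $\{X_n\to x^*\}$, with a random $b$. Indeed, fix integer values of the rank and of $b$, and extend $h$ and $\Gamma$. When the bounds first fail or the process leaves the neighborhood, continue it with Gaussian noise and no bias.

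## 3. Application to streaming PCA

Let $B$ be a symmetric $(p,p)$ matrix with eigenvalues $\lambda_1>\dots>\lambda_p$ and unit eigenvectors $V_i$. Given random matrices $B_n$, the process of Oja $(X^1_{n+1},\dots,X^r_{n+1})$ is the Gram-Schmidt orthonormalization of the vectors $(I+a_nB_n)X_n^i$. A step at which $I+a_nB_n$ is singular is skipped.

### 3.1. A summable bias can trap the process

The last assertion of [14, Theorem 1(i)] is that $X_n^1\to\pm V_1$ a.s. Its hypotheses are bounded matrices $B_n$, Robbins-Monro steps, an initial point independent of $(B_n)$, and
$$\sum a_nE\|E[B_n|\mathcal T_n]-B\|<\infty,\qquad \liminf E[\langle B_nX^1_n,V_1\rangle^2|\mathcal T_n]>0 .$$

Take $a_n=n^{-\alpha}$ with $2/3<\alpha\le1$, and independent uniform signs $\varepsilon_n$. Let $y_1=0$, $y_{n+1}=(1-a_n)y_n+a_n\varepsilon_{n+1}$, $\xi_n=\varepsilon_{n+1}-2y_n$, and
$$B=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B_n=\begin{pmatrix}1&\xi_n\\ \xi_n&-\xi_ny_n\end{pmatrix},\qquad X_1^1=V_2 .$$
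Then $(I+a_nB_n)(y_n,1)^\top=(y_{n+1},1)^\top$, so $X_n^1$ is proportional to $(y_n,1)^\top$. By induction, $|y_n|\le1$ and $Ey_{n+1}^2\le a_n$. Since $\|E[B_n|\mathcal T_n]-B\|\le4|y_n|$, the series converges. The conditional second moment above equals $1$.

All the hypotheses hold, but $y_n\to0$ a.s. by the Robbins-Monro theorem. Hence $X_n^1\to V_2$. For $\alpha=1$, $y_n$ is simply the mean of the previous observations. The gap in [14] is that a lemma on martingale noise is applied to a sequence that is not conditionally centered. The second part of their theorem is not affected by this example.

### 3.2. Use of an estimated metric

Let $Z$ have covariance matrix $\Sigma$, let $M$ be positive definite, and let $B=M^{1/2}\Sigma M^{1/2}$, with distinct eigenvalues as above. At step $n$ we observe $m$ new independent copies $Z_{nj}$ of $Z$. With $\overline Z_{n-1}$ the mean of the earlier observations, set, as in [14],
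$$B_n=M_{n-1}^{1/2}\Big(\frac1m\sum_{j=1}^mZ_{nj}Z_{nj}^\top-\overline Z_{n-1}\overline Z_{n-1}^\top\Big)M_{n-1}^{1/2}.$$

(H4) $Z$ is bounded, and no nonzero polynomial of degree at most two vanishes a.s. at $Z$.

(H5) $M_{n-1}$ is $\mathcal T_n$-measurable and positive definite, and $M_n-M=o(\sqrt{a_n})$ a.s.

**Corollary 5.** *Suppose H4 and H5 hold and $a_n=a/n^\alpha$ with $0<\alpha<1$. From every orthonormal initial frame, $X_n^i$ converges a.s. to $V_i$ or $-V_i$ for $i\le r$.*

By the law of the iterated logarithm, H5 holds for the empirical metrics of normed PCA, multiple factor analysis and generalized canonical correlation analysis.

## 4. Conclusion

We have shown that a stochastic algorithm and its diffusion model can imitate each other forever at asymptotically the same cost. This reduces the avoidance of an arbitrary trap to a question about a diffusion. It also gives the exact energy at which a bias defeats the noise, at linearly unstable points and at the degenerate saddles of case (B).

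The method requires noise in every direction, with a covariance that is asymptotically a function of the state. The classical theorems need only excitation in an unstable direction, so in that respect they are not contained in ours. We have not evaluated $L_\eta$ when $\alpha\ge(k+1)/2k$.

## 5. Proofs

Let $\mathcal W$ denote the quadratic Wasserstein distance between the laws of two random vectors.

**Lemma 6.** *Let $\xi_1,\dots,\xi_m$ be martingale differences in $\mathbb R^d$ with conditional covariance $I$ and conditional sixth moments at most $b$. Let $A_i$ be deterministic matrices with $\|A_i\|,\|A_i^{-1}\|\le b$, and let $g_i$ be independent standard Gaussian vectors. Then*
$$\mathcal W\Big(\sum A_i\xi_i,\sum A_ig_i\Big)\le C(b,d)\log(m+1).$$

*Proof.* Let $\xi$ be centered, with covariance $I$ and $E|\xi|^6\le b$. Let $g,g'$ be standard Gaussian, all three vectors being independent. We first show that
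$$\mathcal W(\xi+\sqrt v\,g',\ g+\sqrt v\,g')\le C/(1+v),\qquad v\ge0. \tag{3}$$
This is clear for $v\le1$. For $v\ge1$, let $\xi'=\xi1_{\{|\xi|^2\le v\}}$. Then $\|\xi-\xi'\|_2\le C/v$, and the first two moments of $\xi'$ differ from those of $\xi$ by $O(v^{-2})$.

Let $H_\gamma$ be the Hermite polynomials. By Mehler's formula, the chi-square divergence of $(\xi'+\sqrt v g')/\sqrt{1+v}$ from the standard Gaussian law is
$$\chi^2=\sum_{\gamma\ne0}(1+v)^{-|\gamma|}\,(EH_\gamma(\xi'))^2/\gamma! .$$
The terms of degree one and two are $O(v^{-3})$. The same formula gives
$$\sum_\gamma s^{|\gamma|}H_\gamma(x)^2/\gamma!=(1-s^2)^{-d/2}e^{s|x|^2/(1+s)}.$$
For $|x|^2\le v$, take $s=1/(1+\max(1,|x|^2))\ge1/(1+v)$. This yields
$$\sum_{|\gamma|\ge3}(1+v)^{-|\gamma|}H_\gamma(x)^2/\gamma!\le C(1+|x|^6)v^{-3}.$$
Jensen's inequality now gives $\chi^2\le Cv^{-3}$. By Talagrand's inequality [21], the squared Wasserstein distance to the standard Gaussian law is at most twice the relative entropy, hence at most $2\chi^2$. Rescaling proves (3).

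Now replace the $\xi_i$ by independent $g_i$ one at a time, starting from the last. When $\xi_i$ is replaced, the Gaussian vector $\sum_{l>i}A_lg_l$ has covariance at least $vA_iA_i^\top$, with $v=(m-i)b^{-4}$. Apply (3) conditionally on the past of $\xi_i$. The replacement costs at most $C/(1+m-i)$, and the triangle inequality concludes. □

**Proof of Theorem 1.** Both parts are proved together. The given process $V'$ is called the leader, the other process $V$ the follower, and $U$ stands for either. On each of a sequence of short blocks we couple the two noises, while the follower cancels the gap left by the preceding block.

*Step 1: construction.* Take $n_0$ so large that $\Gamma_n\ge cI$ for $n\ge n_0$. Let $n_{j+1}$ be the first $n$ with $t_n-t_{n_j}\ge(\log n_j)^{-1/2}$, and put
$$s_j=t_{n_j},\qquad \tau_j=s_{j+1}-s_j,\qquad \sigma_j=\sigma(s_j).$$
Then $n_{j+1}/n_j\to1$ and $\tau_j\sim(\log n_j)^{-1/2}$. Block $j$ has $(1+o(1))\tau_j/\sigma_j^2$ steps. By H3,
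$$\sum_j\sigma_j^q\log n_j<\infty,\qquad \sum_j\frac{\sigma_j^2\log^2n_j}{\tau_jD_{n_j}}\le C\sum_n\frac{a_n^2\log^3(n+1)}{D_n}<\infty. \tag{4}$$

Until time $s_0$, the two processes are independent and the follower has no bias or control. Suppose both are constructed up to $s_j$, and condition on their joint past. Let $\Delta_j=V(s_j)-V'(s_j)$.

The next block of the leader is given its conditional law with respect to its own past. Here the algorithm is recorded together with $(r_n,\Gamma_n)$, and the diffusion together with $(W,\int u)$. The follower receives the constant extra drift $-\Delta_j/\tau_j$, that is,
$$r_n=-\Delta_j/\tau_j\qquad\text{or}\qquad u_t=-\Gamma(Y_t)^{-1/2}\Delta_j/(\tau_j\sigma(t)).$$
The conditional law of each block is now specified, and it remains to couple them.

Let $\varphi$ be the flow of $h$. Put $x(t)=\varphi_{t-s_j}(V'(s_j))$ and $\Phi(t)=D\varphi_{s_{j+1}-t}(x(t))=I+O(\tau_j)$. For $n_j\le n<n_{j+1}$, let
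$$A_n=\Phi(t_{n+1})\Gamma(x(t_n))^{1/2},\qquad \xi_{n+1}=\Gamma_n^{-1/2}\varepsilon_{n+1},\qquad g_{n+1}=a_n^{-1/2}(W_{t_{n+1}}-W_{t_n}).$$
Set $M_X=\sum a_nA_n\xi_{n+1}$ and $M_Y=\sum a_nA_ng_{n+1}$, the sums being over the block. The $A_n$ are known at time $s_j$. Lemma 6 therefore gives a coupling with
$$\|M_X-M_Y\|_2\le C\sigma_j^2\log n_j. \tag{5}$$
It can be chosen measurably in the past [22, Corollary 5.22]. Draw $(M_X,M_Y)$ from it, and then draw each block from its conditional law given its own $M_U$.

The leader keeps its law. Equip each process with the filtration generated by its own history and by the joint past at the start of the current block. In these filtrations H2 holds, the noise model is respected, $W$ is a Brownian motion, and the bias and the control are adapted.

*Step 2: proof of (a).* Let $J_U(t)$ be the bias or control term accumulated on $[s_j,t]$, and $N_U(t)$ the accumulated noise term. For the algorithm, these jump by $a_nr_n$ and $a_n\varepsilon_{n+1}$ at time $t_{n+1}$. Let $\nu_U(t)=\sup_{s_j\le s\le t}|N_U(s)|$.

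Burkholder's inequality gives $\|\nu_U(s_{j+1})\|_q\le C\sigma_j$. By (4) and the Borel-Cantelli lemma, $\nu_U(s_{j+1})\to0$ a.s. Since $h$ is bounded and $\tau_j\to0$, the follower moves during block $j$, up to $o(1)$, along the segment from $V(s_j)$ to $V'(s_j)$. Hence it stays within $o(1)$ of the segment $[V'(s_{j-1}),V'(s_j)]$. This is (a).

*Step 3: the gap after one block.* Let
$$z(t)=U(s_j)+\int_{s_j}^th(U(s))\,ds+J_U(t)+N_U(t)-x(t).$$
Then $z=U-x+O(\sigma_j^2)$, with no error at the times $t_n$. Let $\beta_U(t)$ be $|z(s_j)|$ plus the total variation of $J_U$ on $[s_j,t]$. By Gronwall's lemma,
$$|z(t)|\le C(\beta_U(t)+\nu_U(t)+\sigma_j^2).$$
By H1,
$$dz=Dh(x(t))z\,dt+dJ_U+dN_U+O\big(\min(|z|,|z|^2)+\sigma_j^2\big)dt.$$
We vary the constants and use $\min(y+y',(y+y')^2)\le4(y+y'^2)$ for $y,y'\ge0$. With $J_U,\beta_U,\nu_U$ evaluated at $s_{j+1}$, this gives
$$z(s_{j+1})=z(s_j)+J_U+\int\Phi\,dN_U+O(\tau_j\beta_U+\nu_U^2+\sigma_j^2). \tag{6}$$

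The difference $\int\Phi\,dN_U-M_U$ has the form $\int\sigma(t)G(t)\,dW_t$ or $\sum a_nG(t_n)\xi_{n+1}$. By H1 and H2, the adapted integrand satisfies
$$\|G(t)\|\le C\big(\bar\beta(t)+\nu_U(t)+\sigma_j\log n_j\big),\qquad \bar\beta=\min(1,\beta_U).$$
The times at which $\bar\beta\le\nu_U+\sigma_j\log n_j$ contribute a vector of $L^2$ norm at most $C\sigma_j^2\log n_j$.

Split the other times according to the integer $i$ with $2^{-i}<\bar\beta(t)\le2^{1-i}$, so that $1\le i\le C\log n_j$. Class $i$ contributes $2^{-i}R_{j,i}$, where $\|R_{j,i}\|_q\le C\sigma_j$. This class is empty unless $2^{-i}<\beta_U(s_{j+1})$. Together the classes thus contribute at most $2\beta_U(s_{j+1})\max_i|R_{j,i}|$, and $\max_i|R_{j,i}|\to0$ a.s. by (4).

For the follower, $z(s_j)+J_V=0$ and $\beta_V=2|\Delta_j|$. For the leader, $z(s_j)=0$. Subtracting the two instances of (6) and using (5), we obtain a.s.
$$\Delta_{j+1}=-J_{V'}+o(1)\big(|\Delta_j|+\beta_{V'}\big)+\zeta_j,\qquad \|\zeta_j\|_2\le C\sigma_j^2\log n_j. \tag{7}$$

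*Step 4: proof of (b).* Let $e_j$ be the energy spent by the leader in block $j$. Define
$$|y|_j=\frac{|\Gamma(V'(s_j))^{-1/2}y|}{\sigma_j\sqrt{\tau_j}},\qquad y_{j+1}=|\Delta_{j+1}|_j .$$
By Step 2, both processes stay within $\omega(V')+o(1)$ of $V'(s_j)$ during blocks $j$ and $j+1$. By H1,
$$\|\Gamma(x)^{-1/2}\Gamma(x')^{1/2}\|\le1+C\min(1,|x-x'|).$$
Put $\kappa=1+C\min(1,\omega(V'))$. The Cauchy-Schwarz inequality gives
$$|J_{V'}|_j\le(\kappa+o(1))\sqrt{e_j},\qquad \beta_{V'}\le C\sigma_j\sqrt{\tau_je_j}.$$
The energy spent by the follower in block $j+1$ is at most $(\kappa+o(1))^2y_{j+1}^2$.

By (7), for every $\theta\in(0,1)$ and all large $j$,
$$y_{j+1}^2\le(\kappa^2+\theta)e_j+\theta y_j^2+C_\theta\frac{|\zeta_j|^2}{\sigma_j^2\tau_j}.$$
By (4), $\sum_j|\zeta_j|^2/(\sigma_j^2\tau_jD_{n_j})$ has finite expectation. As $D_n$ increases, summation yields
$$(1-\theta)\sum_{j\le l}y_j^2\le(\kappa^2+\theta)\,\mathcal E_{V'}(s_l)+O(D_{n_l})\quad\text{a.s.}$$
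This bounds the follower's energy up to $s_{l+1}$ by the leader's energy up to $s_l$. Since $\theta$ is arbitrary, (b) follows. □

The next lemma collects standard consequences of Girsanov's theorem. For a controlled diffusion with the same initial point as $Y^0$, let $\Xi(t)=\int_0^tu\cdot dW+\frac12\mathcal E_Y(t)$. The law of large numbers for local martingales gives
$$\Xi(t)=(\tfrac12+o(1))\,\mathcal E_Y(t)+O(1)\quad\text{a.s.} \tag{8}$$

**Lemma 7.**

(i) *For $t\le\infty$, a Borel set $A$ of paths up to time $t$, and $l\in\mathbb R$,*
$$P(Y\in A,\ \mathcal E_Y(t)<\infty,\ \Xi(t)\le l)\le e^lP(Y^0\in A).$$

(ii) *If $P(Y^0\in A)>0$, some controlled diffusion a.s. belongs to $A$ and has finite total energy.*

(iii) *Let $0=T_0<T_1<\cdots$ tend to infinity, and let $A_i$ be an event concerning the path on $[T_i,T_{i+1}]$. Suppose that, on $A_0\cap\dots\cap A_{i-1}$, the process $Y^0$ satisfies $A_i$ with conditional probability at least $p_i>0$ given the past at $T_i$. Then some controlled diffusion a.s. satisfies every $A_i$ and has $\Xi(T_n)\le\sum_{i<n}\log(1/p_i)$.*

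*Proof.* For (i), switch off the control when its energy reaches a constant. The density $e^{-\Xi}$ then turns the law of $Y$ into that of $Y^0$. Let the constant tend to infinity.

For (ii) and (iii), condition Wiener measure on $A$, or successively on each $A_i$ given the past at $T_i$. Under the new measure the density process stays positive. By martingale representation and Girsanov's theorem, it equals $e^{\Xi(t)}$ for a control $u$ with which (2) holds. In (iii) it is at most $\prod_{i<n}p_i^{-1}$ at time $T_n$. In (ii) it is bounded by $1/P(Y^0\in A)$, so the energy is finite by (8). □

**Proof of Corollary 2.** As in Step 2 above, the noise accumulated on time intervals of length one tends to $0$ a.s. So does the bias or control term when its total energy is finite. Hence $\omega=0$ for any path of finite energy. Since $D_n$ is bounded, (i) follows from Theorem 1(i) and Lemma 7(i), with $t=\infty$ and $l\to\infty$. This also proves the first alternative in (ii). The second follows from Lemma 7(ii) and Theorem 1(ii). □

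**Proof of Theorem 3.** Let $G_\eta$ be the open ball of center $x^*$ and radius $\eta$. Since $\Gamma$ is Lipschitz, the generator of $Y^0$ can be written in divergence form with bounded coefficients. We use two consequences of Aronson's estimates [1], valid between any two fixed times. The transition density is bounded. The transition density of the process killed outside a ball is bounded below when both arguments range over a compact subset of the ball.

(i) We may suppose $L_\eta(t)\to\infty$. Let $Y$ start at $x^*$ and follow $X$. On the event considered, $\omega(X)\le2\eta$. By (a) and convexity, there are a rational $\eta'<\eta$ and an integer $s\ge1$ such that $Y$ stays in $G_{\eta'}$ after time $s$.

Fix $\eta'$ and $s$, and let $A(t)$ be the set of paths staying in $G_{\eta'}$ on $[s,t]$. The Markov property at time $s$ and the two density bounds give $P(Y^0\in A(t))\le Ce^{-L_\eta(t)}$, with $C$ independent of $t$.

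Let $T_i=\inf\{t:L_\eta(t)\ge i\}$. By right continuity, $L_\eta(T_i)\ge i$. Lemma 7(i) and the Borel-Cantelli lemma show that, a.s. on $\{Y\in A(\infty)\}$, $\Xi(T_i)>i-2\log i$ for large $i$. By (8) and monotonicity, $\mathcal E_Y(t)\ge(2-o(1))L_\eta(t)$. Now apply (b) with $\theta=\eta$.

(ii) If $L_\eta$ is bounded, apply Lemma 7(ii) to the event of never leaving $G_\eta$, and then Theorem 1(ii).

Otherwise, let $A_i$ be the event of staying in $G_{\eta+1/(i+1)}$ on $[T_i,T_i+1]$ and in $G_\eta$ on $[T_i+1,T_{i+1}]$. By the density bounds, its probability from any point of $G_\eta$ is at least $c_ie^{-L_\eta(T_{i+1})}$, where $c_i>0$ does not depend on $T_{i+1}$. Choose the $T_i$ among the $t_n$, increasing so fast that Lemma 7(iii) gives $\Xi(T_i)\le(1+o(1))L_\eta(T_i)$. The resulting diffusion satisfies $\limsup|Y_t-x^*|\le\eta$ and $\omega(Y)\le2\eta$. Conclude by (8) and Theorem 1(ii). □

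**Proof of Theorem 4.** We magnify the diffusion in the relevant directions. A supersolution then bounds $L_\eta$ from below, and repeated conditioning provides the matching control.

*Step 1: reduced coordinates.* We construct a $C^2$ submersion $\pi$ near $x^*$, with $\pi(x^*)=0$, and a homogeneous polynomial field $g$ of degree $k$ such that
$$D\pi(x)h(x)=g(\pi(x))+o(|\pi(x)|^k)\quad\text{as }x\to x^*. \tag{9}$$
Put $\Gamma_0=D\pi(x^*)\Gamma(x^*)D\pi(x^*)^\top$ and $\mathcal L=g\cdot\nabla+\frac12\operatorname{tr}(\Gamma_0D^2)$. We also find a homogeneous polynomial $F$ of degree $k+1$ and a smooth function $w>0$ with
$$\nabla F\cdot g\le-c|v|^{2k},\qquad \mathcal Lw=-\lambda w. \tag{10}$$

In case (A), there is a $C^2$ local center-stable manifold [19, Section 5.1]. Let $\pi$ be the unstable coordinate minus the function whose graph is this manifold. The $C^1$ map $D\pi\,h$ vanishes on $\{\pi=0\}$. This gives (9) with $g(v)=H_+v$, where $H_+$ is the unstable block of $Dh(x^*)$. Let $S>0$ solve $H_+S+SH_+^\top=\Gamma_0$. Direct calculation shows that $F(v)=-v^\top S^{-1}v$ and $w=e^{F/2}$ satisfy (10) with $\lambda=\operatorname{tr}H_+=\rho$.

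In case (B), the reduction theorem [19, Section 5.1] gives a $C^2$ projection along the strong stable leaves which maps orbits to orbits on a center manifold. Let $\pi$ be this projection, the manifold being parametrized by $N$. Its derivative at $x^*$ is the orthogonal projection on $N$. The graph of the minimizers of $f$ along $N^\perp$ is tangent to $N$ and satisfies the invariance equation up to $O(|v|^{k+1})$. It therefore approximates the center manifold to that order [6, Theorem 3]. Hence (9) holds with $g=-\nabla F$, and the first part of (10) follows.

Let $\lambda_R$ and $w_R$ be the principal Dirichlet eigenvalue and eigenfunction of $-\mathcal L$ on the ball of radius $R$, with $w_R(0)=1$. The $\lambda_R$ decrease, and by Harnack's inequality a subsequence of $(w_R)$ converges locally to a positive solution of $\mathcal Lw=-(\lim\lambda_R)w$ [16, Chapter 4]. This gives $w$ in case (B).

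*Step 2: magnification.* Let $\ell$ be piecewise linear with $\ell(t_n)=a_n^{1/(k+1)}$. Let $\Lambda(t)=\int_0^t\ell^{k-1}$, so that $\Lambda(t_n)\sim\Lambda_n$. The assumption on $\alpha$ gives
$$\ell'/\ell^k=O\big(1/(na_n^{2k/(k+1)})\big)\to0,\qquad \log n+D_n=o(\Lambda_n).$$
Put $v_t=\pi(Y^0_t)/\ell(t)$. By Itô's formula, in the clock $\Lambda$ this process has drift and covariance
$$\tilde g=\ell^{-k}D\pi\,h-(\ell'/\ell^k)v+O(\ell),\qquad \tilde\Gamma=\sigma^2\ell^{-k-1}D\pi\,\Gamma\,D\pi^\top.$$
By (9), for every $\delta>0$ we have
$$|\tilde g-g(v)|\le\delta(1+|v|^k),\qquad\|\tilde\Gamma-\Gamma_0\|\le\delta, \tag{11}$$
as long as $Y^0_t\in G_\eta$, with $\eta$ small and $t$ large. Write $\tilde{\mathcal L}$ for any operator whose coefficients satisfy (11).

*Step 3: two Lyapunov functions.* For $\mu\ge1$ and $\gamma>0$, let
$$U_0=\exp\big(\mu\operatorname{arcsinh}(\gamma F)\big),\qquad U_1=(1+|v|^2)U_0,\qquad \chi=\mu\gamma(1+\gamma^2F^2)^{-1/2}.$$
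For $|v|\ge1$, $\delta\le1$ and $i=0,1$, differentiation and (10) give, with constants independent of $\mu,\gamma,\delta$,
$$\tilde{\mathcal L}U_i/U_i\le\chi\big[(-c+C\delta+C\mu\gamma)|v|^{2k}+C|v|^{k-1}\big]+C|v|^{k-1}.$$
Moreover $\chi\ge c\mu|v|^{-k-1}$ for large $|v|$. Choose $\mu$ large, and then $\gamma$ small. There is a closed ball $\mathcal K$ such that, for all small $\delta$,
$$\tilde{\mathcal L}U_i\le-(\lambda+1)U_i\quad\text{outside }\mathcal K. \tag{12}$$

*Step 4: proof of (i).* Fix $\theta>0$. For $\epsilon$ small, $f_1=w+\epsilon U_1$ satisfies $\mathcal Lf_1\le-(\lambda-\theta)f_1$ everywhere. Let $f_2$ be a multiple of $U_0$ exceeding $f_1$ on $\mathcal K$.

The set $\{f_1\le f_2\}$ is compact, since $U_1/U_0\to\infty$. On it, $\tilde{\mathcal L}f_1\le-(\lambda-2\theta)f_1$ for $\delta$ small. Off it, (12) applies to $f_2$. By Tanaka's formula, for $\eta$ small,
$$e^{(\lambda-2\theta)\Lambda(t)}\min(f_1,f_2)(v_t)$$
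is a supermartingale from some fixed time until $Y^0$ leaves $G_\eta$.

Before that exit $|v_t|\le C/\ell(t)$, so $\min(f_1,f_2)(v_t)\ge c\,\ell(t)^{\mu(k+1)}$. Optional stopping yields
$$L_\eta(t_n)\ge(\lambda-2\theta)\Lambda(t_n)-O(\log n).$$
Apply Theorem 3(i), and let $\eta$ and then $\theta$ tend to $0$.

*Step 5: positivity of $\lambda$ in case (B).* Suppose $\lambda=0$, so that $\lambda_R\le1$ for large $R$. By (12), the maximum principle applies to $w_R/U_0$ outside $\mathcal K$, and in the limit $w\le CU_0$. For every $\epsilon>0$, the function $w-\epsilon U_1$ is then negative near infinity, and it is $\mathcal L$-subharmonic outside $\mathcal K$. Hence $w\le\max_{\mathcal K}w$. By the strong maximum principle, $w$ is a positive constant. But $\inf U_0=0$ because $F$ takes a negative value, a contradiction.

*Step 6: proof of (ii).* In case (A) we now use $\pi(x)=x-x^*$ and $g(v)=Dh(x^*)v$, for which (9) and Step 2 remain valid. We check that $\lambda'=\lim\lambda_R$ is at most $\rho$ for this choice.

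Let $\bar v$ be the diffusion with generator $\mathcal L$, started at $0$. The positive eigenfunction associated with $\lambda'$ gives $P(|\bar v_s|\le1)\le Ce^{-\lambda's}$. On the other hand, $\bar v_s$ is centered Gaussian with increasing covariance $C_s$. In coordinates adapted to the unstable and center-stable subspaces, the unstable block of $C_s$ has determinant $O(e^{2\rho s})$, and the other block grows polynomially. By Fischer's inequality,
$$P(|\bar v_s|\le1)\ge c(\det C_s)^{-1/2}\ge e^{-\rho s-o(s)}.$$
Thus $\lambda'\le\rho$.

In either case, fix $\theta>0$ and $R>1$ with $\lambda_R<\lambda+\theta$. From any point of the closed unit ball, $\bar v$ stays in the ball of radius $R$ until time $T-1$ with probability at least $c_Re^{-\lambda_RT}$, as the eigenfunction $w_R$ shows. One more unit of time lets it return to the open unit ball. So, for $T$ large,
$$\inf_{|\bar v_0|\le1}P\Big(\sup_{s\le T}|\bar v_s|<R+1,\ |\bar v_T|<1\Big)\ge2e^{-(\lambda+2\theta)T}. \tag{13}$$

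Take $T_1$ large and define $T_{i+1}$ by $\Lambda(T_{i+1})-\Lambda(T_i)=T$. Then $\ell(T_{i+1})/\ell(T_i)\to1$. Put $Q_t=|Y^0_t-x^*|^2/\ell(t)$. Let $A_0$ be the event that $|v|\le1$ and $Q\le1$ at time $T_1$; it has positive probability. For $i\ge1$, let
$$A_i=\big\{Q\le\ell^{-1/2}\text{ on }[T_i,T_{i+1}],\quad |v_{T_{i+1}}|\le1,\quad Q_{T_{i+1}}\le1\big\}.$$
We claim that, given the preceding events, $A_i$ has probability at least $e^{-(\lambda+2\theta)T}$ when $T_1$ is large.

Stop the process when $|v|=R+2$ or $Q=\ell^{-1/2}$. In case (A), the conditions on $Q$ follow from the bound on $v$. In case (B), near $x^*$,
$$(x-x^*)\cdot h(x)\le-c|x-x^*|^2+C|\pi(x)|^2.$$
Itô's formula and Young's inequality then give, before stopping,
$$d(Q^k)\le(-cQ^k+C\ell^k)\,dt+d(\text{martingale}).$$
The block lasts about $T\ell^{1-k}$, which tends to infinity. The probability of stopping because of $Q$ is therefore $O(\ell^{k/2})$. The probability of reaching $T_{i+1}$ unstopped with $Q>1$ is at most $e^{-c(T_{i+1}-T_i)}+C\ell^k$. Both tend to $0$.

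Before stopping, (11) holds with $\delta\to0$ as $T_i\to\infty$. By stability of martingale problems [20, Chapter 11], the stopped and time-changed process $v$ converges in law to the stopped process $\bar v$, uniformly over the initial states. The event in (13) is open, so the claim follows.

Lemma 7(iii) and (8) now give a controlled diffusion with $Y_t\to x^*$ and
$$\limsup\mathcal E_Y(t)/\Lambda(t)\le2\lambda+4\theta.$$
The conditions imposed at the times $T_i$ do not depend on $\theta$. We may thus let $\theta$ decrease to $0$ along the blocks, changing $R$ and $T$ so slowly that the claim remains valid and $T=o(\Lambda(T_i))$. The upper limit is then at most $2\lambda$. Theorem 1(ii) transfers the convergence and this bound to the algorithm, and part (i) gives the reverse inequality. □

**Proof of Corollary 5.** By H5 and the law of the iterated logarithm, $B_n=B_n^0+R_n$. Here the $B_n^0$ are i.i.d., bounded and symmetric with mean $B$, and $\|R_n\|$ has a $\mathcal T_n$-measurable bound which is a.s. $o(\sqrt{a_n})$. Expanding the orthonormalization gives $X_{n+1}=X_n+a_nH(B_n,X_n)+O(a_n^2)$, where
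$$H(A,x)^i=Ax^i-\langle x^i,Ax^i\rangle x^i-2\sum_{j<i}\langle x^j,Ax^i\rangle x^j .$$

*Step 1: convergence to a frame of eigenvectors.* Take $c_1>\dots>c_r>0$. Along the flow of $H(B,\cdot)$ on the manifold of orthonormal frames, the function $\sum c_i\langle x^i,Bx^i\rangle$ has derivative
$$2\sum_ic_i|(I-xx^\top)Bx^i|^2+2\sum_{i<j}(c_i-c_j)\langle x^i,Bx^j\rangle^2 .$$
This is positive except at the finitely many frames of eigenvectors. The noise is bounded and the remainder tends to $0$, so the limit set of $(X_n)$ is connected and internally chain transitive [2, Sections 4 and 5]. By [2, Proposition 6.4], it is one of these frames.

*Step 2: exclusion of the wrong frames.* Consider a frame $x^i=\pm V_{j_i}$ for which $j_i\ne i$ for some $i$, and let $i$ be the first such index. The linear form $\delta x\mapsto\langle V_i,\delta x^i\rangle$ on the tangent space is a left eigenvector of the linearized field, with eigenvalue $\lambda_i-\lambda_{j_i}>0$. We are thus in case (A).

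Coordinates on the tangent space are given by $\langle V_l,\delta x^s\rangle$, for $s\le r$ and $l\notin\{j_1,\dots,j_s\}$. The corresponding components of the noise are $\pm V_l^\top(B_n^0-B)V_{j_s}$, for distinct pairs $\{l,j_s\}$. By H4, no nontrivial combination of them is a.s. constant, so their covariance is positive definite.

In a smooth chart, the process therefore has the form (1). Its bias and the error in its conditional covariance are both $o(\sqrt{a_n})$. Hence $\mathcal E_X(t_n)=o(t_n)$, and Theorem 4(i), in its local form, excludes convergence to this frame. □

## References

[1] D.G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968) 607-694.

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, Springer, 1999, 1-68.

[3] O. Brandière, Some pathological traps for stochastic approximation, SIAM J. Control Optim. 36 (1998) 1293-1314.

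[4] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges ?, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 395-427.

[5] J.H. Braslavsky, R.H. Middleton, J.S. Freudenberg, Feedback stabilization over signal-to-noise ratio constrained channels, IEEE Trans. Automat. Control 52 (2007) 1391-1403.

[6] J. Carr, Applications of Centre Manifold Theory, Springer, 1981.

[7] H. Föllmer, An entropy approach to the time reversal of diffusion processes, Lecture Notes in Control and Information Sciences 69, Springer, 1985, 156-163.

[8] X. Fontaine, V. De Bortoli, A. Durmus, Convergence rates and approximation results for SGD and its continuous-time counterpart, Conference on Learning Theory, 2021.

[9] M. Hairer, Exponential mixing properties of stochastic PDEs through asymptotic coupling, Probab. Theory Related Fields 124 (2002) 345-380.

[10] C.J. Holland, A new energy characterization of the smallest eigenvalue of the Schrödinger equation, Comm. Pure Appl. Math. 30 (1977) 755-765.

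[11] K. Karatapanis, One-dimensional system arising in stochastic gradient descent, Adv. in Appl. Probab. 53 (2021) 575-607.

[12] Y. Kifer, On the principal eigenvalue in a singular perturbation problem with hyperbolic limit points and circles, J. Differential Equations 37 (1980) 108-139.

[13] Q. Li, C. Tai, W. E, Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations, J. Mach. Learn. Res. 20 (2019).

[14] J.M. Monnez, A. Skiredj, Widening the scope of an eigenvector stochastic approximation process and application to streaming PCA and related methods, J. Multivariate Anal. 182 (2021) 104694.

[15] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698-712.

[16] R.G. Pinsky, Positive Harmonic Functions and Diffusion, Cambridge University Press, 1995.

[17] J. Qiu, B. Ma, A. Milzarek, J. Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework, arXiv:2608.03001 (2026).

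[18] O. Raimond, P. Tarrès, Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes, arXiv:2311.02978 (2023).

[19] L.P. Shilnikov, A.L. Shilnikov, D.V. Turaev, L.O. Chua, Methods of Qualitative Theory in Nonlinear Dynamics, Part I, World Scientific, 1998.

[20] D.W. Stroock, S.R.S. Varadhan, Multidimensional Diffusion Processes, Springer, 1979.

[21] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996) 587-600.

[22] C. Villani, Optimal Transport: Old and New, Springer, 2009.

[23] A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, Probab. Theory Related Fields 170 (2018) 821-845.
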